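\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\title[Contrast-independent loss functions]{Contrast-independent loss functions for learning parameter-to-solution maps, and the obstruction at cross-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\om}{\varOmega}
\newcommand{\oh}{\varOmega_h}
\newcommand{\Ho}{\mathring H^1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\RT}{\mathcal{RT}_0}
\newcommand{\Lf}{\mathcal L^{\mathrm{fos}}}
\newcommand{\Ld}{\mathcal L^{\mathrm{dpg}}}
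\newcommand{\x}{\mathfrak u}
\newcommand{\w}{\mathfrak w}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{abstract}
Residual loss functions are used to certify neural surrogates for parametric diffusion problems, but the known bounds on their flux error in a parameter-independent norm degrade with the contrast. We show how to remove this dependence. The basis is a stability theorem in two and three dimensions: the $L_2$ norm of the flux is at most $CN$ times the $H^{-1}$ norm of the source, where $N$ counts the cells of a quasi-uniform mesh that resolves the coefficient in a quasi-monotone way. The order $N$ is sharp and the contrast does not enter. Consequently, once one weight in the test norm is changed, the computable DPG loss, minimized over its interface variables, is equivalent to the squared $L_2$ error of flux and state. This holds uniformly over all piecewise constant coefficients on any partition without cross-points. For log-normal fields the constants become polynomial, instead of exponential, in the standard deviation. For planar partitions with arbitrary cross-points we construct a loss with the same property in a weighted flux norm that dominates $L_p$ for any prescribed $p<2$. In $L_2$ itself, no semialgebraic loss, local or not, has this property on the $5\times5$ grid.
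\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}
A neural surrogate for a parameter-to-solution map can be trained on residuals, without precomputed solutions. The value of the loss is then the only evidence of its accuracy. Bachmayr, Dahmen and Oster \cite{BDO} call a loss \emph{variationally correct} if it is bounded above and below by multiples of the squared error. Such a loss is useful over a large parameter domain only if the constants and the meaning of the error norm do not deteriorate as the parameter varies.

Cort\'es Castillo, Dahmen and Gopalakrishnan \cite{CDG} study this requirement for the system
\begin{equation}\label{eq:pde}
\alpha q+\nabla u=0,\qquad \dv q=f\quad\text{in }\om,\qquad u=0\quad\text{on }\partial\om .
\end{equation}
Their parameter is a piecewise constant resistivity $\alpha$ of unrestricted contrast $\max\alpha/\min\alpha$. Their motivating application is Darcy flow in log-normal media.

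\subsection{Accuracy Control in a Parameter-Independent Norm}
The goal set in \cite[\S2.1]{CDG} is a loss that can be computed and that controls the error in an $\alpha$-independent norm, ideally the $L_2$ norm of $(q,u)$, with $\alpha$-independent constants. The first-order system least-squares (FOSLS) loss used there has the first property. The dual norm of the ultraweak residual has the second. Between the two, \cite{CDG} places a family of discontinuous Petrov--Galerkin (DPG) losses with a scale $s$. The constants proved for their idealized versions depend on $c_\alpha/s$, where the bound for the stability constant $c_\alpha$ grows like the contrast. Each fixed $s$ is therefore justified only for a bounded range of contrasts. We ask whether a single loss can serve all contrasts.

\subsection{Related Works}
Duque-Salazar et al.\ \cite{Duque} give a FOSLS loss that is robust in the energy norm. That norm weights the flux error by $\alpha^{1/2}$, so it says little about the flux in highly conductive channels. Qiu, Dahmen and Chen \cite{QDC} use the FOSLS scaling that we adopt below, with constants that depend on the coefficient bounds. Li \cite{Li} proves that locally computable energy error estimators for conforming elements cannot be robust at a checkerboard cross-point. His result does not restrict estimators that use global solves. Approximation of the state $u$, uniformly in the contrast, is studied in \cite{CDDS}.

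In finite dimensions, weighted projections are bounded independently of the diagonal weight \cite{Stewart,Todd}. Vavasis \cite{Vavasis} applied this to finite element systems. For continuous problems, contrast-independent estimates are known for two materials \cite{KW,CDP,BGSS} and for the curl-free part of the flux \cite{BO}. We are not aware of a bound for the whole flux that is independent of the contrast and polynomial in the number of materials. Our hypothesis on the coefficient is a form of the quasi-monotonicity of \cite{DSW,Petzoldt}. Other borrowed tools are credited where they are used.

\subsection{Our Contribution}
The main finding is that the stability of the flux depends on the geometric complexity of the coefficient and not on its contrast. In a resistor network, a unit current source drives at most a unit current through any branch, whatever the resistances are. Theorem~\ref{thm:flux} is a continuous version of this fact, with a stability constant of sharp order. It has the following consequences and limits.
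\begin{enumerate}
\item On every partition without cross-points, the goal of \cite{CDG} is reached by the lowest order DPG loss of that paper after one term of the test norm is reweighted (Theorem~\ref{thm:dpg}). The spaces and the cost are unchanged, and no scale needs tuning.
\item For log-normal fields, the reliability constant grows polynomially in the standard deviation (Corollary~\ref{cor:fosls}).
\item On every planar polygonal partition, including the grids used in \cite{CDG}, the goal is reached in a flux norm slightly weaker than $L_2$, at the price of a bounded number of extra unknowns per vertex (Theorem~\ref{thm:cross}).
\item On the $5\times5$ grid, no loss evaluated with a bounded number of algebraic operations reaches the goal in $L_2$, even with global solves (Theorem~\ref{thm:no}). Such a loss would detect a transcendental curve in the data space.
\end{enumerate}
These results concern certification. We prove nothing about the success of training, and we do not treat cross-points in three dimensions.

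\subsection{Layout of the Paper}
Section~\ref{sec:model} fixes the setting. Section~\ref{sec:flux} proves the stability theorem and applies it to FOSLS. Section~\ref{sec:dpg} treats the DPG loss. Sections~\ref{sec:cross} and~\ref{sec:no} contain the positive and the negative results at cross-points.

\section{The parametric model}\label{sec:model}

\subsection{The model problem}
Let $\om\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope. Let $\alpha$ and $a=1/\alpha$ be positive functions in $L_\infty(\om)$, and let $f\in L_2(\om)$. We write $\x_0=(q,u)\in H(\dv)\times\Ho$ for the solution of \eqref{eq:pde}. Multiplying $\alpha$ by a constant leaves $q$ unchanged and multiplies $u$ by that constant. We therefore normalize
\begin{equation}\label{eq:normal}
\alpha\le1,\qquad\text{that is,}\qquad a\ge1 .
\end{equation}
This fixes the unit of $u$ and does not restrict the contrast.

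The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L_2(\om)$, while $\|\cdot\|_D$ and $\|\cdot\|_{p,D}$ are the norms of $L_2(D)$ and $L_p(D)$. Meshes are conforming, shape-regular and made of closed simplices $T$ of diameter $h_T$. The union of the cells containing a vertex $z$ is $\omega_z$, and the union of those meeting $T$ is $\omega_T$. \emph{Constants hidden in $\lesssim$ and $\sim$ never depend on the contrast or on a mesh size.} Unless stated otherwise, they depend only on $\om$, on shape regularity, and on the number $\Lambda$ below.

\subsection{Parameter domains}

\begin{definition}\label{def:res}
Let $\Lambda\ge1$. A mesh $\cT$ \emph{resolves} $a$ if there are numbers $a_T$ with $a_T\le a\le\Lambda a_T$ on each $T\in\cT$, and the following holds. For every $x\in\bar\om$ and every cell $T\ni x$ there is a chain $T=T_0,\dots,T_k$ of cells containing $x$ such that
\begin{enumerate}
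\item consecutive cells share a facet, and $a_{T_j}\ge a_T/\Lambda$ for all $j$;
\item if $x\in\om$, then $T_k$ is a cell $T_x$ that does not depend on $T$;
\item if $x\in\partial\om$, then $T_k$ has a boundary facet containing $x$.
\end{enumerate}
The \emph{complexity} of $\cT$ is
\[
N=\Big(\sum_{T\in\cT}h_T^{d-2}\Big)^{1/2}\Big(\sum_{T\in\cT}h_T^{2-d}\Big)^{1/2}.
\]
\end{definition}

Thus $N=\#\cT$ if $d=2$, and $N\sim\#\cT$ for quasi-uniform meshes if $d=3$. Every refinement of $\cT$ also resolves $a$, because the fine cells that contain $x$ and lie in one coarse cell are connected through facets.

\begin{example}[Partitions without cross-points]\label{ex:part}
Let $\alpha$ be constant on each of $m$ subdomains that are unions of cells of $\cT$. The interfaces and $\partial\om$ cut a small ball around $x$ into connected open cones, one of which may be exterior to $\om$. We call $x$ a \emph{cross-point} if two of these cones have no $(d-1)$-dimensional boundary in common. Layered media, separated inclusions, planar brick walls and generic Voronoi tessellations of a box have no cross-points. If there are none, $\cT$ resolves $a$ with $\Lambda=1$ for \emph{all} $\alpha\in(0,1]^m$. Indeed, a chain can pass from its own cone directly to the cone with the largest $a$, or to the boundary.
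\end{example}

\begin{example}[Log-H\"older fields]\label{ex:log}
Suppose $|\log a(x)-\log a(y)|\le L|x-y|^\vartheta$. Every mesh with $Lh_T^\vartheta\le1$ resolves $a$, with $a_T=\min_Ta$ and $\Lambda=\exp(1)$. Hence one can take $N\lesssim(1+L)^{d/\vartheta}$, although the contrast may be exponentially large in $L$.
\end{example}

\subsection{Robust certificates}
As in \cite{CDG}, a network outputs a prediction $\w_0=(q_0,u_0)$ of $\x_0$ together with auxiliary variables $\hat\w$. In the DPG method these are the interface variables.

\begin{definition}\label{def:cert}
Let $\|\cdot\|_X$ be a norm independent of $\alpha$. A loss $\cL$ is a \emph{robust certificate} for this norm over a parameter domain if there are $C_1,C_2>0$, independent of $\alpha$ and $f$, such that all predictions satisfy
\[
C_1\|\x_0-\w_0\|_X^2\le\inf_{\hat\w}\cL(\w_0,\hat\w)\le C_2\|\x_0-\w_0\|_X^2 .
\]
\end{definition}

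The infimum need not be computed. By the first inequality, every value of the loss bounds the error. By the second, the bound is tight when the auxiliary variables are well trained. Both inequalities can be averaged over any sample set or probability distribution of parameters.

\section{Flux stability and the FOSLS loss function}\label{sec:flux}

\subsection{The stability theorem}

\begin{theorem}\label{thm:flux}
Let $\cT$ resolve $a$, let $g\in L_2(\om)^d$, and let $w\in\Ho$ satisfy
\begin{equation}\label{eq:wg}
(a\nabla w,\nabla v)=(g,\nabla v)\qquad\text{for all }v\in\Ho .
\end{equation}
Then the following hold.
\begin{enumerate}
\item $\displaystyle\max_{T\in\cT}h_T^{d/2-1}\|a\nabla w\|_T\lesssim\sum_{T\in\cT}h_T^{d/2-1}\|g\|_T$.
\item $\|a\nabla w\|\lesssim N\|g\|$.
\item The order $N$ is sharp. On the unit cube there are uniform meshes with arbitrarily large $N$, two-valued coefficients that they resolve with $\Lambda=1$, and data $g\neq0$ such that $\|a\nabla w\|\gtrsim N\|g\|$.
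\end{enumerate}
\end{theorem}

Item (2) says that $\|q\|\lesssim N\|f\|_{H^{-1}}$. The energy estimate gives this with the square root of the contrast in place of $N$. Before the proof we apply the theorem to the FOSLS loss whose first residual is measured in units of flux,
\[
\Lf(\sigma,v)=\|\sigma+a\nabla v\|^2+\|\dv\sigma-f\|^2 .
\]
The corresponding term in \cite{CDG} is $\|\alpha\sigma+\nabla v\|^2$.

\begin{corollary}\label{cor:fosls}
If $\cT$ resolves $a$, then for all $(\sigma,v)\in H(\dv)\times\Ho$,
\begin{equation}\label{eq:fosls}
\tfrac12\Lf(\sigma,v)\le\|q-\sigma\|_{H(\dv)}^2+\|a\nabla(u-v)\|^2\lesssim N^2\Lf(\sigma,v),
\end{equation}
and the order $N^2$ is sharp. In particular, let $a$ be proportional to $\exp(\varsigma\xi)$, where $\varsigma>0$ and $\xi$ is a Gaussian field with paths in $C^{0,\vartheta}(\bar\om)$. Then every measurable surrogate satisfies
\[
\mathbb E\,\|q-\sigma\|_{H(\dv)}\le C(1+\varsigma)^{d/\vartheta}\,\big(\mathbb E\,\Lf(\sigma,v)\big)^{1/2},
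\]
with $C$ independent of $\varsigma$.
\end{corollary}

\begin{proof}
The first inequality is the triangle inequality. For the second, choose $g'$ with $\dv g'=\dv\sigma-f$ and $\|g'\|_{H^1}\lesssim\|\dv\sigma-f\|$, for instance the gradient of a Newton potential. Then
\begin{equation}\label{eq:erroreq}
w=v-u\quad\text{satisfies \eqref{eq:wg} with}\quad g=\sigma+a\nabla v-g' .
\end{equation}
Apply Theorem~\ref{thm:flux}(2) and use $\sigma-q=(\sigma+a\nabla v)-a\nabla w$. For sharpness, take $g,w$ from Theorem~\ref{thm:flux}(3) and put $v=u+w$ and $\sigma=q+g-a\nabla w$. Then $\Lf=\|g\|^2$. The last claim follows from Example~\ref{ex:log} and the Cauchy--Schwarz inequality, since the H\"older seminorm of $\xi$ has finite moments by Fernique's theorem.
\end{proof}

By \eqref{eq:normal}, the middle term of \eqref{eq:fosls} dominates the squared error in $H(\dv)\times\Ho$.

A natural way to prove Theorem~\ref{thm:flux} is to pass from large to small values of $a$ by extension operators. This loses a constant factor at each level, and so gives a bound exponential in the number of levels. We use that argument only on vertex patches, and connect distant cells by a maximum principle that loses nothing.

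\subsection{Estimates on vertex patches}
For a vertex $z\in\om$, let $V_z$ consist of the functions in $H^1(\omega_z)$ with mean zero on $T_z$. For a vertex $z\in\partial\om$, let it consist of those vanishing on the boundary facets that contain $z$. Let $P_z$ and $P$ be the projections onto $\nabla V_z$ and $\nabla\Ho$ that are orthogonal for the inner product $\int a\,G\cdot G'$. The first two estimates below are weighted Poincar\'e inequalities of the type studied in \cite{PS}.

\begin{lemma}\label{lem:patch}
Rescale $\omega_z$ to diameter one. For $\mu\in\{1,a\}$, $v\in V_z$ and $G\in L_2(\omega_z)^d$,
\begin{gather}
\|\mu v\|_{4,\omega_z}\lesssim\|\mu\nabla v\|_{\omega_z},\qquad
\|\mu v\|_{\omega_z}\lesssim\|\mu\nabla v\|_{4/3,\omega_z},\label{eq:poinc}\\
\|\mu P_zG\|_{\omega_z}\lesssim\|\mu G\|_{\omega_z}.\label{eq:Pz}
\end{gather}
\end{lemma}

\begin{proof}
Let $(T_j)$ be the chain at $z$ that starts from $T$. Since $d\le3$, the Sobolev--Poincar\'e inequality along the chain gives $\|v\|_{t,T}\lesssim\sum_j\|\nabla v\|_{r,T_j}$ for $(r,t)=(2,4)$ and $(4/3,2)$. Together with $a_T\le\Lambda a_{T_j}$, this proves \eqref{eq:poinc}.

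Order the cells of $\omega_z$ by decreasing $a_T$, and cut the list wherever two consecutive values have ratio larger than $\Lambda$. This gives boundedly many groups, with unions $D_1,\dots,D_n$, on each of which $a$ varies by a bounded factor. Put $S_k=D_1\cup\dots\cup D_k$. A chain of Definition~\ref{def:res} that lies in $\omega_z$ and starts in $S_k$ stays in $S_k$. We claim that there are operators $E_k:V_z\to V_z$ with
\begin{equation}\label{eq:ext}
E_kv=v\ \text{ on }S_k,\qquad\|\nabla E_kv\|_{\omega_z}\lesssim\|\nabla v\|_{S_k}.
\end{equation}

The patch is a cone with apex $z$ over the union $\Sigma$ of the facets opposite to $z$. For $z\in\om$, $\Sigma$ is a triangulated $(d-1)$-sphere. For $z\in\partial\om$ it is a disc, which we close to a sphere by an abstract cap on which functions are set to zero. Let $\Sigma_k$ consist of the cap, if present, and the facets of $\Sigma$ that belong to cells of $S_k$. The chains at $z$ show that $\Sigma_k$ is connected. If $d=3$, the chains at the midpoints of the edges through $z$ show that $\Sigma_k$ forms a single fan around each of its vertices. So $\Sigma_k$ is a Lipschitz domain in the sphere, or all of it. It has a linear extension operator bounded in $L_2$ and $H^1$. Subtracting the mean before extending, and adding it back afterwards, makes this operator bounded in the $H^1$ seminorm as well. Apply it on each slice $z+r(\Sigma-z)$. It commutes with $\partial_r$, and on each cell with opposite facet $F$,
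\[
\|\nabla v\|_T^2\sim\int_0^1\big(\|\partial_rv\|_{L_2(F)}^2+r^{-2}|v|_{H^1(F)}^2\big)r^{d-1}\,dr .
\]
This proves \eqref{eq:ext}. The constant is uniform because only finitely many combinatorial types of $(\Sigma,\Sigma_k)$ occur.

Let $\nabla e=P_zG$ with $e\in V_z$, and set $E_0=0$, $S_0=\emptyset$. The function $v=e-E_{k-1}e$ vanishes on $S_{k-1}$ and satisfies
\[
\int_{\omega_z}a|\nabla v|^2=\int_{\omega_z\setminus S_{k-1}}a\,(G-\nabla E_{k-1}e)\cdot\nabla v .
\]
Outside $S_{k-1}$ we have $a\lesssim\inf_{D_k}a$. Hence
$\|\nabla e\|_{D_k}\lesssim\|G\|_{\omega_z}+\|\nabla e\|_{S_{k-1}}$.
Induction on $k$ gives \eqref{eq:Pz} for $\mu=1$. The case $\mu=a$ follows by duality from $\int aP_zG\cdot G'=\int aG\cdot P_zG'$.
\end{proof}

\begin{lemma}\label{lem:RH}
For $\mu\in\{1,a\}$, $G\in L_2(\om)^d$ and $T\in\cT$,
\begin{equation}\label{eq:RH}
\|\mu PG\|_T\lesssim\|\mu G\|_{\omega_T}+h_T^{-d/4}\|\mu PG\|_{4/3,\omega_T}.
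\end{equation}
\end{lemma}

\begin{proof}
Write $PG=\nabla e$ with $e\in\Ho$. Let $z$ be a vertex of $T$ with hat function $\chi$, and rescale $\omega_z$ to diameter one. All norms and products in this proof are over $\omega_z$. Choose a constant $c$ with $e-c\in V_z$ and put $y=\chi(e-c)$, so that $\nabla y\in\nabla V_z$. Define $v\in V_z$ by $\nabla v=P_z(\alpha\mu^2\nabla y)$, and let $\mu'=a/\mu\in\{a,1\}$. By \eqref{eq:Pz}, $\|\mu'\nabla v\|\lesssim\|\mu\nabla y\|$. Since $\chi v\in\Ho$,
\[
\|\mu\nabla y\|^2=(a\nabla y,\nabla v)
=(aG,\nabla(\chi v))-(a\nabla e,v\nabla\chi)+(a(e-c)\nabla\chi,\nabla v).
\]
Write $a=\mu\mu'$ in each term and use H\"older's inequality and \eqref{eq:poinc}. The right side is then bounded by a multiple of $(\|\mu G\|+\|\mu\nabla e\|_{4/3})\|\mu'\nabla v\|$. As $\chi\nabla e=\nabla y-(e-c)\nabla\chi$, we obtain
$\|\chi\mu\nabla e\|\lesssim\|\mu G\|+\|\mu\nabla e\|_{4/3}$.
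Scale back and sum over the vertices of $T$.
\end{proof}

\subsection{Proof of the stability theorem}
The next lemma uses Stampacchia's truncation method. Its constant does not depend on the coefficient outside one cell.

\begin{lemma}\label{lem:max}
Let $G\in L_4(\om)^d$ be supported in $T\in\cT$, and let $\nabla e=PG$ with $e\in\Ho$. Then
$\|e\|_{\infty,\om}\lesssim h_T^{1-d/4}\|G\|_{4,T}$.
\end{lemma}

\begin{proof}
Scale to $h_T=1$ and put $A_k=T\cap\{e>k\}$ for $k\in\mathbb R$. Testing with $v_k=(e-k)_+-(-k)_+\in\Ho$ gives
\begin{equation}\label{eq:trunc}
\int_\om a|\nabla v_k|^2\le\int_{A_k}a|G|^2 .
\end{equation}
Let $k_0$ be a median of $e$ on $T$. For $l>k\ge k_0$, the function $(e-k)_+$ vanishes on half of $T$, so
\[
(l-k)|A_l|^{1/6}\le\|(e-k)_+\|_{6,T}\lesssim\|\nabla v_k\|_T\lesssim\|G\|_{4,T}|A_k|^{1/4}.
\]
Since $6/4>1$, Stampacchia's iteration lemma \cite[Ch.~II, Lemma~B.1]{KS} gives $|A_k|=0$ for $k=k_0+C\|G\|_{4,T}$. For this $k$, \eqref{eq:trunc} forces $v_k=0$, that is, $(e-k)_+=(-k)_+$ on all of $\om$. The left side vanishes on $T$. Hence $k\ge0$ and $e\le k$ on $\om$. Repeating the argument for $-e$, we find that $0$ and all values of $e$ lie within $C\|G\|_{4,T}$ of $k_0$.
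\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flux}]
\emph{Proof of item (1):} Let $G$ and $e$ be as in Lemma~\ref{lem:max}, and put
\[
B=h_T^{1-d/4}\|G\|_{4,T},\qquad M=\sup_{K\in\cT}h_K^{1-d/2}\|\nabla e\|_K<\infty .
\]
For $0<\delta<1$, let $K_\delta$ be the set of points of $K$ at distance more than $\delta h_K$ from $\partial K$. Caccioppoli's inequality in $K$ and Lemma~\ref{lem:max} give
\[
\|\nabla e\|_{K_\delta}\lesssim\|G\|_K+(\delta h_K)^{-1}\|e\|_K\lesssim\delta^{-1}h_K^{d/2-1}B .
\]
H\"older's inequality gives
$h_K^{-d/4}\|\nabla e\|_{4/3,K}\lesssim\|\nabla e\|_{K_\delta}+\delta^{1/4}\|\nabla e\|_K$.
Inserting both in \eqref{eq:RH} with $\mu=1$ yields $M\lesssim\delta^{-1}B+\delta^{1/4}M$. A small fixed $\delta$ then gives $M\lesssim B$.

Now let $g$ be supported in one cell $K$. For any $T$ and any $G\in L_4$ supported in $T$,
\[
|(a\nabla w,G)|=|(a\nabla w,PG)|=|(g,PG)|\lesssim h_K^{d/2-1}h_T^{1-d/4}\|g\|\,\|G\|_{4,T}.
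\]
Thus $\|a\nabla w\|_{4/3,T}\lesssim h_K^{d/2-1}h_T^{1-d/4}\|g\|$ for every $T$. Since $\nabla w=P(\alpha g)$, estimate \eqref{eq:RH} with $\mu=a$ gives $\|a\nabla w\|_T\lesssim(h_K/h_T)^{d/2-1}\|g\|$. Superposition proves (1).

\emph{Proof of item (2):} Square the bound of item (1) for $\|a\nabla w\|_T$, sum over $T$, and apply the Cauchy--Schwarz inequality to the right side.

\emph{Proof of item (3):} The map $g\mapsto a\nabla w$ is the $L_2$-adjoint of $P$, so it suffices to bound $\|P\|$ from below. By scale invariance we may take $\om=(0,n+1)^d$, with $n$ a multiple of $4$. We form a subgraph of the lattice $\mathbb Z^d$. Consider the lattice rows in $\om$ that are parallel to the $x_1$-axis and have $x_d\le n/2$. If $x_d$ is odd, keep the segment $0\le x_1\le n-1$, which touches $\partial\om$. If $x_d$ is even, keep $1\le x_1\le n$. Join the even rows into a comb by the lattice edges of $\om\cap\{x_1=n,\ x_d\le n/2\}$. Finally, add a serpentine path that leaves the comb, visits each lattice point of $\om\cap\{x_d>n/2\}$ once, and ends on $\partial\om$.

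Let $S$ be the part of $\om$ within $\ell_\infty$-distance $1/4$ of this graph. Put $a=\kappa$ on $S$ and $a=1$ elsewhere. The set $S$ is a union of cubes centered at the nodes and edge midpoints of the graph, and two edge cubes meet only on a node cube that shares a face with both. Hence the standard triangulation of the grid of width $1/4$ resolves $a$, with $\Lambda=1$ and $N\sim n^d$.

Choose $v\in\Ho$ equal to $0$ on the thickened odd rows and to $1$ on the thickened comb, and decreasing at a rate of order $n^{-d}$ along the thickened path. Let $G=1_S\nabla v$, so that $\|G\|^2\sim n^{-d}$, and let $\nabla e=PG$. Minimality gives $\kappa\|\nabla(e-v)\|_S^2\le\|\nabla v\|^2$. Every component of $S$ touches $\partial\om$, so $e\to v$ in $H^1(S)$ as $\kappa\to\infty$. For large $\kappa$, therefore, $e$ changes by nearly $1$ between neighboring odd and even rows. This gives $\|\nabla e\|^2\gtrsim n^d$ and $\|P\|\gtrsim n^d$.
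\end{proof}

\section{The DPG loss function}\label{sec:dpg}

\subsection{A reweighted test norm}
Let $\oh$ be a refinement of a mesh $\cT$ that resolves $a$. Let $\cP_k$ denote the discontinuous piecewise polynomials of degree at most $k$ on $\oh$, and assume $\alpha,f\in\cP_0$. Let $\RT\subset H(\dv)$ and $\mathcal U_1\subset\Ho$ be the lowest order Raviart--Thomas and Lagrange spaces.

We use the spaces and the bilinear form of \cite[\S4]{CDG}. The interior variables are $\w_0=(q_0,u_0)\in\cP_0^d\times\cP_0$. The interface variables are identified with the pair $\hat\w=(\sigma,v)\in\RT\times\mathcal U_1$ of which they are the traces. For $(\tau,\nu)\in\mathcal Y_h=\cP_2^d\times\cP_{d+1}$, the residual is
\[
\cR(\tau,\nu)=\sum_{K\in\oh}\Big(\int_K\big(q_0\cdot(\alpha\tau-\nabla\nu)-u_0\dv\tau-f\nu\big)+\int_{\partial K}\big(v\,\tau\cdot n+\sigma\cdot n\,\nu\big)\Big).
\]
With derivatives taken element by element, define
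\begin{gather}
\|(\tau,\nu)\|_{\mathcal Y}^2=\|\alpha\tau-\nabla\nu\|^2+\|\dv\tau\|^2+\|\alpha\tau\|^2+\|\nu\|^2,\label{eq:test}\\
\Ld(\w_0,\hat\w)=\sup_{0\ne y\in\mathcal Y_h}\cR(y)^2/\|y\|_{\mathcal Y}^2 .\notag
\end{gather}
The only change from \cite{CDG} is the term $\|\alpha\tau\|^2$ in place of $\|\tau\|^2$. The loss is still evaluated by inverting one small Gram matrix per element.

\subsection{Robustness of the DPG loss function}

\begin{theorem}\label{thm:dpg}
Let $N$ be the complexity of the coarse mesh $\cT$. Then the following hold.
\begin{enumerate}
\item For all $\w_0$ and $\hat\w=(\sigma,v)$,
\[
\Ld(\w_0,\hat\w)\lesssim\|\x_0-\w_0\|^2+\|q-\sigma\|_{H(\dv)}^2+\|a\nabla(u-v)\|^2\lesssim N^2\Ld(\w_0,\hat\w).
\]
\item For all $\w_0$,
\[
N^{-2}\|\x_0-\w_0\|^2\lesssim\min_{\hat\w}\Ld(\w_0,\hat\w)\lesssim\|\x_0-\w_0\|^2 .
\]
\item On a partition without cross-points, $\Ld$ is a robust certificate for the $L_2$ norm over all $\alpha\in(0,1]^m$. Moreover,
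$\min\Ld\le Ch^{\epsilon}\|f\|_{\infty,\om}^2$, where $C$ and $\epsilon>0$ are independent of $\alpha$ and $h$.
\end{enumerate}
\end{theorem}

Item (2) separates the $L_2$ error of the interior variables from the $\alpha$-dependent norm of the interface variables. This separation is the purpose of the two-parameter loss in \cite[\S6]{CDG}. Here it holds for the computable loss, at every contrast, and with no regularity assumption. It also shows that the DPG solution, which minimizes $\Ld$, is a best $L_2$ approximation of $\x_0$ up to a factor $CN$.

\begin{proof}
\emph{Proof of item (1):} Integration by parts on each element gives
\[
\cR(\tau,\nu)=(q_0+a\nabla v,\alpha\tau)+(v-u_0,\dv\tau)+(\sigma-q_0,\nabla\nu)+(\dv\sigma-f,\nu).
\]
The right side of \eqref{eq:test} is equivalent to $\|\alpha\tau\|^2+\|\dv\tau\|^2+\|\nabla\nu\|^2+\|\nu\|^2$. This gives the upper bound in
\begin{equation}\label{eq:four}
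\Ld\sim\|q_0+a\nabla v\|^2+\|v-u_0\|^2+\|\sigma-q_0\|^2+\|\dv\sigma-f\|^2 .
\end{equation}
For the lower bound we test with one component at a time. The choices $\tau=a(q_0+a\nabla v)\in\cP_0^d$ and $\nu=\dv\sigma-f\in\cP_0$ bound the first and fourth terms. On each element, $\sigma-q_0$ is the gradient of a quadratic $\nu$ of mean zero, which bounds the third term. Finally, take $\tau\in\cP_2^d$ with $\dv\tau=v-u_0$ and $\|\tau\|_K\lesssim h_K\|v-u_0\|_K$. Since $\alpha\le1$ and the first term is already bounded, this bounds the second.

By \eqref{eq:four}, $\Ld\sim\|q_0-\sigma\|^2+\|u_0-v\|^2+\Lf(\sigma,v)$. Now use \eqref{eq:fosls}, the triangle inequality, and $\|u-v\|\lesssim\|a\nabla(u-v)\|$.

\emph{Proof of item (2):} By item (1), it suffices to find $(\sigma,v)$ with $\dv\sigma=f$ and
\[
\|q-\sigma\|+\|a\nabla(u-v)\|\lesssim\|q-q_0\| .
\]
The local-global best approximation theorem of \cite{EGSV} gives, for $q\in H(\dv)$ with $\dv q\in\cP_0$, a field $\sigma\in\RT$ with $\dv\sigma=\dv q$ and
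$\|q-\sigma\|^2\lesssim\sum_K\min_{\tau\in\RT(K)}\|q-\tau\|_K^2$.
This sum is at most $\|q-q_0\|^2$.

For $v$ we follow the localization argument of \cite{Veeser,TV}. Let $p_K$ be the affine function with the same facet means as $u$ on $K$, and let $\varepsilon_K=\|\nabla(u-p_K)\|_K$. Since $\nabla p_K$ is the mean of $\nabla u$ on $K$, we have $a|_K\,\varepsilon_K\le\|q-q_0\|_K$. On each facet $F$ of $K$, the trace inequality gives $\|u-p_K\|_F\lesssim h_K^{1/2}\varepsilon_K$. So at a vertex $z$ of a facet shared by $K$ and $K'$,
\[
|p_K(z)-p_{K'}(z)|\lesssim h_K^{1-d/2}(\varepsilon_K+\varepsilon_{K'}).
\]
Likewise $|p_K(z)|\lesssim h_K^{1-d/2}\varepsilon_K$ at the vertices of a boundary facet. The mesh $\oh$ resolves $a$. Define $v\in\mathcal U_1$ by $v(z)=p_{K_z}(z)$ at interior vertices, where $K_z$ is the common end of the chains at $z$. Summing along the chain from $K$ gives
\[
a|_K\,|p_K(z)-v(z)|\lesssim h_K^{1-d/2}\|q-q_0\|_{\omega_z},
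\]
with patches now taken in $\oh$. Hence $\|a\nabla(u-v)\|_K\lesssim\|q-q_0\|_{\omega_K}$, and we sum over $K$.

\emph{Proof of item (3):} The first claim is item (2) with Example~\ref{ex:part}. For the rate, let $\|f\|_{\infty,\om}=1$ and let constants depend on $\cT$. Then $u$ satisfies \eqref{eq:wg} with a bounded $g$, and $\|q\|\lesssim1$. Extend $q$ by zero. Applying \eqref{eq:RH} on uniform refinements of $\cT$ gives, for all small balls $B$,
\[
\Big(\frac1{|B|}\int_B|q|^2\Big)^{1/2}\lesssim\Big(\frac1{|B|}\int_{2B}|q|^{4/3}\Big)^{3/4}+1 .
\]
By Gehring's lemma \cite[Ch.~V, Prop.~1.1]{Gia}, $\|q\|_{p,\om}\lesssim1$ for some $p>2$ independent of $\alpha$. In each $T\in\cT$, interior regularity for the Laplacian gives $\|\nabla q\|_{T_\delta}\lesssim1/\delta$. For $\delta=\sqrt h$, the best $\cP_0^d$ approximation of $q$ thus has error $O(h/\delta+\delta^{1/2-1/p})$. That of $u$ has error $O(h)$. Apply item (2).
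\end{proof}

\section{A robust loss function at cross-points}\label{sec:cross}

\subsection{The enriched loss function}
Let $d=2$ and let $\cT_0$ be any triangulation of $\om$, with vertex set $Z$. Let $\alpha\le1$ and $f$ be constant on each triangle, \emph{with no condition on the arrangement of the values}. Put $\rho=\dist(\cdot,Z)$ and fix $0<\beta\le1/4$. We measure errors in the parameter-independent norm
\[
\|(\tau,w)\|_{X_\beta}^2=\|\rho^\beta\tau\|^2+\|w\|^2 .
\]
By H\"older's inequality, it dominates $\|\tau\|_{p,\om}$ for $p<2/(1+\beta)$.

Fix $R>0$ such that the discs $B_{2R}(z)$, $z\in Z$, are disjoint and meet only triangles containing $z$. Let $\chi_z$ be a smooth cutoff that is supported in $B_R(z)$ and equals one on $B_{R/2}(z)$. Let $\oh$ be a quasi-uniform refinement of $\cT_0$ with $h\le R/8$. In this section constants may also depend on $\cT_0$, $\beta$, the cutoffs and the quasi-uniformity.

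In polar coordinates at $z$, let $\mathcal S_z$ be the span of the classical singular functions $r^\gamma\Theta(\theta)$ \cite{Kellogg} with
\[
-(a\Theta')'=\gamma^2a\Theta,\qquad 0<\gamma<2 .
\]
Here $\Theta$ is periodic if $z\in\om$, and vanishes on the boundary rays otherwise. Comparison with the Neumann problems on the sectors shows that $\dim\mathcal S_z$ is at most the number of triangles at $z$ plus four. Each $S\in\mathcal S_z$ has a continuous conjugate $S^*$ with $\curl S^*=-a\nabla S$. With $I_h$ denoting piecewise linear nodal interpolation, we let $\hat\w=(\sigma,v)$ range over
\[
(\RT\times\mathcal U_1)+\sum_{z\in Z}\Big\{\big(\curl(\chi_z(S^*-I_hS^*)),\ \chi_z(S-I_hS)\big):S\in\mathcal S_z\Big\}.
\]
Subtracting the interpolant is the device of \cite{BB}. Parameter-dependent singular functions are combined with neural networks in \cite{BTP}. For predictions $\w_0=(q_0,u_0)\in\cP_0^2\times\cP_0$, define
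\[
\cL_\beta(\w_0,\hat\w)=\|\w_0-\hat\w\|_{X_\beta}^2+\|\rho^{-\beta}(\sigma+a\nabla v)\|^2+\|\dv\sigma-f\|^2 .
\]
This is a sum of element integrals. It is finite because the singular parts of $\sigma$ and $a\nabla v$ cancel near $Z$.

\begin{theorem}\label{thm:cross}
Uniformly in $\alpha\in(0,1]^{\#\cT_0}$ and in $h$, the following hold.
\begin{enumerate}
\item $\|\x_0-\w_0\|_{X_\beta}^2\lesssim\cL_\beta(\w_0,\hat\w)$ for all $\w_0$ and $\hat\w$.
\item $\min_{\hat\w}\cL_\beta(\w_0,\hat\w)\lesssim\|\x_0-\w_0\|_{X_\beta}^2$ for all $\w_0$.
\item $\min\cL_\beta\lesssim h^{2\beta}\|f\|^2$.
\end{enumerate}
\end{theorem}

Thus $\cL_\beta$ is a robust certificate on the whole parameter domain, although the exponents $\gamma$ can tend to zero. Only the space of auxiliary variables depends on $\alpha$. The proof needs a weighted stability estimate and a singular expansion whose remainder is bounded uniformly in units of flux.

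\subsection{Estimates that are uniform in the parameter}

\begin{lemma}\label{lem:wstab}
For all $\hat\w=(\sigma,v)\in H(\dv)\times\Ho$,
\[
\|\x_0-\hat\w\|_{X_\beta}\lesssim\|\rho^{-\beta}(\sigma+a\nabla v)\|+\|\dv\sigma-f\| .
\]
Moreover, $|\nabla^jq|\lesssim\rho^{-1-j}\|f\|$ inside each triangle of $\cT_0$, for $j=0,1,2$.
\end{lemma}

\begin{proof}
Refine $\cT_0$ once uniformly. Cut each triangle touching $Z$ into dyadic trapezoids that shrink toward that vertex, and cut each trapezoid into two triangles. The result is an infinite shape-regular mesh $\cT$ of $\bar\om\setminus Z$ with $h_T\sim\rho$ on $T$. A point outside $Z$ lies on at most one edge of $\cT_0$, so Definition~\ref{def:res} holds there with $\Lambda=1$. The proof of Theorem~\ref{thm:flux}(1) applies to this mesh. Indeed, $M\le\|\nabla e\|$ is finite when $d=2$, and the superposition converges in $L_2$. Since $\sum_Th_T^{2\beta}<\infty$, solutions of \eqref{eq:wg} satisfy
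\begin{equation}\label{eq:whitney}
\|\rho^\beta a\nabla w\|\lesssim\sup_T\|a\nabla w\|_T\lesssim\sum_T\|g\|_T\lesssim\|\rho^{-\beta}g\| .
\end{equation}
Apply this to \eqref{eq:erroreq}. As $\rho^{-\beta}\in L_6(\om)$, we have $\|\rho^{-\beta}g'\|\lesssim\|g'\|_{3,\om}\lesssim\|g'\|_{H^1}$. Also $\|w\|\lesssim\|\nabla w\|_{1,\om}\lesssim\|\rho^\beta a\nabla w\|$. This proves the first claim. Taking $\hat\w=0$ also gives $\sup_T\|q\|_T\lesssim\|f\|$.

For the second claim it suffices to prove a local estimate. Suppose $\tau=-a\nabla w$ satisfies $\dv\tau=f$ in $B=\om\cap B_{\rho(x)/8}(x)$, with $w=0$ on the adjacent part of $\partial\om$. Then
\begin{equation}\label{eq:flat}
\rho(x)^j|\nabla^j\tau(x)|\lesssim\rho(x)^{-1}\|\tau\|_B+\rho(x)\|f\|,\qquad j=0,1,2 .
\end{equation}
Away from interior edges of $\cT_0$, this is standard regularity for the Laplacian. Near such an edge, let $w_\pm$ be the restrictions of $w$ to its two sides, reflected onto the same half disc, and put
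\[
w_N=a_+w_++a_-w_-,\qquad w_D=\frac{a_+a_-}{a_++a_-}(w_+-w_-).
\]
On the edge, $w_N$ has zero Neumann data and $w_D$ has zero Dirichlet data. Both have constant Laplacians of size $O(\|f\|)$, and gradients bounded by $|\tau_+|+|\tau_-|$. Boundary regularity for the Laplacian therefore applies to both with constants independent of $a_\pm$. Since $a_\pm w_\pm=\frac{a_\pm}{a_++a_-}w_N\pm w_D$, estimate \eqref{eq:flat} follows.
\end{proof}

\begin{lemma}\label{lem:exp}
For each $z\in Z$ there is $S_z\in\mathcal S_z$ such that
$|\nabla(q+a\nabla S_z)|\lesssim r^{-1/2}\|f\|$ in each sector of $\om\cap B_{5R/4}(z)$.
\end{lemma}

\begin{proof}
We use Kondrat'ev's Mellin transform method \cite{Kon}, in variables for which the parameters range over a compact set. Let $\|f\|=1$ and $y=r(q_r,-q_\theta)$. By Lemma~\ref{lem:wstab}, $y$ is uniformly bounded. In each sector, the equations $\curl q=0$ and $\dv q=f$ read
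\[
\partial_\theta y=\mathsf J\,r\partial_ry-(0,r^2f),\qquad \mathsf J(y_1,y_2)=(-y_2,y_1).
\]
On boundary rays $y_1=0$. On each of the $n$ interior rays, the one-sided values satisfy
\begin{equation}\label{eq:trans}
y_2^-=y_2^+,\qquad t\,y_1^-=(1-t)\,y_1^+,\qquad t=\frac{\alpha^-}{\alpha^-+\alpha^+}.
\end{equation}
Let $\eta(r)$ be a smooth cutoff, equal to one for $r\le3R/2$ and to zero for $r\ge2R$. For $\operatorname{Re}\lambda<0$, the transform $\tilde y=\int_0^\infty\eta y\,r^{-\lambda-1}dr$ satisfies the same conditions on the rays, and
\begin{equation}\label{eq:ode}
\partial_\theta\tilde y=\lambda\mathsf J\tilde y+\phi .
\end{equation}
Here $\phi$ is the transform of $-r\eta'\mathsf Jy-(0,\eta r^2f)$. It is holomorphic for $\operatorname{Re}\lambda<2$. By Lemma~\ref{lem:wstab} and two integrations by parts, $|\phi|\lesssim(1+|\lambda|)^{-2}$ in the strip $-1\le\operatorname{Re}\lambda\le7/4$.

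Consider \eqref{eq:trans}--\eqref{eq:ode} for arbitrary parameters $\mathbf t\in[0,1]^n$, endpoints included. The problem reduces to a square linear system whose matrix is entire in $\lambda$ and continuous in $(\lambda,\mathbf t)$. The homogeneous solutions for the components $\tilde y_1\pm i\tilde y_2$ are multiples of $e^{\pm i\lambda\theta}$. For large $|\operatorname{Im}\lambda|$, one component on each side of a ray therefore decays away from that ray. Conditions \eqref{eq:trans} determine these two outgoing values from the two incoming values through a system with determinant $\pm(t+(1-t))=\pm1$. On a boundary ray the outgoing value is minus the incoming one. Each incoming value is $O(e^{-c|\operatorname{Im}\lambda|})$ times an outgoing value at the next ray, plus $O(\sup|\phi|)$. Hence, in the strip and for $|\operatorname{Im}\lambda|$ above a threshold independent of $\mathbf t$, the problem is uniquely solvable, with
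\begin{equation}\label{eq:resolvent}
\sup_\theta|\tilde y|\lesssim\sup_\theta|\phi| .
\end{equation}
For each $\mathbf t$ the strip thus contains only finitely many singular values of $\lambda$. Choose a line $\operatorname{Re}\lambda=\lambda_0\in[3/2,7/4]$ that avoids them. By continuity, \eqref{eq:resolvent} holds on this line for all nearby $\mathbf t$. By compactness of $[0,1]^n$, every $\mathbf t$ has such a line with one common constant.

Now return to the actual coefficient. The vector $Y=(\alpha\tilde y_1,\tilde y_2)$ is continuous in $\theta$, and the homogeneous problem becomes $-\mathsf JY'=\lambda\operatorname{diag}(a,\alpha)Y$. This eigenvalue problem is self-adjoint with a positive weight. So $\tilde y$ continues meromorphically to $\operatorname{Re}\lambda<2$, with simple real poles whose residues solve the homogeneous problem. Moving the line of Mellin inversion from $\operatorname{Re}\lambda=-1$ to $\operatorname{Re}\lambda=\lambda_0$ gives
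\[
\Big|\eta y-\sum_{0\le\gamma<\lambda_0}r^\gamma y_\gamma(\theta)\Big|\lesssim r^{3/2}.
\]
The term with $\gamma=0$ vanishes because $q\in L_2$. For $\gamma>0$, put $\Theta=-\alpha y_{\gamma,1}/\gamma$. Then $r^\gamma\Theta\in\mathcal S_z$, and $r^\gamma y_\gamma$ represents its flux $-a\nabla(r^\gamma\Theta)$. Let $S_z$ be the sum of these functions. Then $|q+a\nabla S_z|\lesssim r^{1/2}$ for $r\le3R/2$, and \eqref{eq:flat} with $w=u-S_z$ completes the proof.
\end{proof}

\subsection{Robustness of the enriched loss function}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
\emph{Proof of item (1):} Use Lemma~\ref{lem:wstab} and the triangle inequality.

\emph{Proof of item (2):} Let $\varPi_h$ be the Raviart--Thomas interpolant, for which $\varPi_h\curl=\curl I_h$. By Lemma~\ref{lem:exp}, $u$ is continuous and $q\in L_p$ for some $p>2$ depending on $\alpha$. So we may set
\[
\sigma=\varPi_hq+\sum_z\curl\big(\chi_z(S_z^*-I_hS_z^*)\big),\qquad v=I_hu+\sum_z\chi_z(S_z-I_hS_z).
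\]
Then $\dv\sigma=f$. On elements inside $B_{R/2}(z)$,
\[
q-\sigma=(1-\varPi_h)(q+a\nabla S_z),\qquad u-v=(1-I_h)(u-S_z).
\]
There $a\nabla^2(u-S_z)=-\nabla(q+a\nabla S_z)$ is $O(\|f\|)$ in $L_3$, by Lemma~\ref{lem:exp}. On all other elements $\rho\ge R/4$, so $\nabla q$ is $O(\|f\|)$ pointwise. The same holds for $a\nabla^2S_z$ and $\nabla^2S_z^*$ on those of them that meet $B_R(z)$. Since $a$ is constant on each element, the elementwise interpolation estimates give
\[
\|q-\sigma\|_{3,\om}+\|a\nabla(u-v)\|_{3,\om}\lesssim h\|f\| .
\]
Using $\rho^{-\beta}\in L_6$ and \eqref{eq:normal}, we get $\cL_\beta(\w_0,\hat\w)\lesssim\|\x_0-\w_0\|_{X_\beta}^2+h^2\|f\|^2$.

The last term is bounded by the error. Let $b_K$ be the cubic bubble on $K$. Then $\int_Kfb_K=-\int_K(q-q_0)\cdot\nabla b_K$, so $h\|f\|_{1,K}\lesssim\|q-q_0\|_{1,K}$. Since $f$ lies in a fixed finite-dimensional space, summation gives
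$h\|f\|\lesssim\|q-q_0\|_{1,\om}\lesssim\|\rho^\beta(q-q_0)\|$.

\emph{Proof of item (3):} Take $q_0=0$ on the elements touching $Z$, and element means of $q$ elsewhere. The pointwise bounds of Lemma~\ref{lem:wstab} give $\|\rho^\beta(q-q_0)\|\lesssim h^\beta\|f\|$. The element means of $u$ have error $O(h\|f\|)$, because $\|\nabla u\|\lesssim\|f\|$ by \eqref{eq:normal}. Apply item (2).
\end{proof}

\section{Limits to parameter robustness}\label{sec:no}

\subsection{Two obstructions in the unweighted norm}
Let $\om=(0,k)^2$ be divided into unit squares, on each of which $\alpha$ and $f$ are constant. Let $\w_0$ and $\hat\w$ range over finite-dimensional spaces. A loss is then a function of finitely many real variables. It is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients.

This class contains every loss evaluated by arithmetic operations, roots and comparisons whose number is bounded independently of the data. Arbitrary precomputed constants and global linear solves are allowed. In particular, it contains the FOSLS loss and all computable DPG losses of \cite{CDG}, with any fixed finite-dimensional test space, and with scales that are fixed or produced from $\alpha$ by a ReLU network.

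\begin{theorem}\label{thm:no}
The following hold.
\begin{enumerate}
\item Let $k\ge3$ and $f\equiv1$. Then $\sup_\alpha\|q\|=\infty$, and every finite-dimensional space $W\subset L_2(\om)^2$ satisfies
\[
\sup_\alpha\ \min_{q_0\in W}\frac{\|q-q_0\|}{\|q\|}=1 .
\]
\item Let $k\ge5$ and let $\cL$ be a semialgebraic loss. Suppose that for all $\kappa\ge2$, all $\alpha$ with values in $[1/\kappa,1]$, and all $f$ and $\w_0$,
\[
\|\x_0-\w_0\|^2\le\inf_{\hat\w}\cL(\w_0,\hat\w)\le C(\kappa)\,\|\x_0-\w_0\|^2 .
\]
Then $\liminf_{\kappa\to\infty}C(\kappa)/\sqrt\kappa>0$. In particular, no semialgebraic loss is a robust certificate for the $L_2$ norm over all $\alpha\le 1$.
\end{enumerate}
\end{theorem}

Item (1) covers the $4\times4$ example of \cite{CDG}. Whatever loss is used, a network that predicts coefficients in a fixed basis cannot approximate that flux in $L_2$ uniformly in the contrast. So Theorem~\ref{thm:cross} fails for $\beta=0$. Item (2) says that even the size of the error cannot be estimated by finite algebraic means. It does not exclude losses that use transcendental functions, as $\cL_\beta$ does, or whose cost grows with the contrast.

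\subsection{The current through a cross-point}
Let $I=(1,2)^2$. The rest of the row and the column through $I$ consists of four rectangular arms, whose union we call $A$. Let $H$ be the union of $I$ and the four remaining corner rectangles. These touch $I$ only at its corners. Let $D=(2,3)\times(1,2)\subset A$, fix $s\in[1,2]$, and put
\[
a=\kappa\ \text{ on }H,\qquad a=s\ \text{ on }D,\qquad a=1\ \text{ on }A\setminus D .
\]
Let $u_\infty$ solve $-\dv(a\nabla u_\infty)=f$ in each arm with zero boundary values, and let $u_\infty=0$ on $H$. It does not depend on $\kappa$. With $x$ the coordinate along an arm and $y\in(0,1)$ the coordinate across it,
\begin{equation}\label{eq:series}
u_\infty=\sum_{\lambda=\pi,3\pi,\dots}\frac4\lambda U_\lambda(x)\sin\lambda y,\qquad-(aU_\lambda')'+\lambda^2aU_\lambda=f,
\end{equation}
where $U_\lambda$ vanishes at both ends. The maximum principle gives $U_\lambda=O(\lambda^{-2})$, and the equation then gives $U_\lambda'=O(\lambda^{-1})$. So the outward flux $\phi=-a\,\partial_nu_\infty$ on the boundaries of the arms is bounded. Define
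\[
J=\int_If+\int_{\partial I}\phi .
\]
This is the net current that must leave $I$ through its corners when $\kappa$ is large. The scale $\sqrt\kappa$ below is Keller's corner conductance \cite{Keller}, and a test function similar to ours appears in \cite{Li}.

\begin{lemma}\label{lem:J}
Fix $s$ and $f$, and let $\kappa\to\infty$. If $J=0$, then $\|q\|$ stays bounded. If $J\ne0$, then $\liminf\kappa^{-1/2}\|q\|^2>0$.
\end{lemma}

\begin{proof}
Constants here may depend on $s$ and $f$. The difference $e=u-u_\infty$ satisfies
\[
(a\nabla e,\nabla v)=\ell(v):=\int_Hfv+\int_{\partial A}\phi v,\qquad v\in\Ho .
\]
Let $\bar v$ be the mean of $v$ on $I$. The trace and Poincar\'e inequalities on $I$ and on the corner rectangles, which border $\partial\om$, give
\begin{equation}\label{eq:ell}
|\ell(v)-J\bar v|\lesssim\|\nabla v\|_H .
\end{equation}
If $J=0$, the choice $v=e$ gives $\kappa\|\nabla e\|_H^2+\|\nabla e\|_A^2\lesssim\|\nabla e\|_H$, and hence $\|q\|\lesssim1$.

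Let $J\neq0$. In polar coordinates at a corner of $I$, let $m(r)$ be the angular mean of $v$ over the quadrant in $I$ minus its mean over the opposite quadrant. Then
\[
\int_0^{1/2}m^2\,\frac{dr}r\lesssim\|\nabla v\|^2,\qquad\int_0^{1/2}(m')^2\,r\,dr\lesssim\|\nabla v\|_H^2,\qquad|\bar v-m(\tfrac12)|\lesssim\|\nabla v\|_H .
\]
The first bound implies $\liminf_{r\to0}|m(r)|=0$. Integrating $(m^2)'$ therefore gives
\[
\bar v^2\lesssim\|\nabla v\|_H\|\nabla v\|\le\kappa^{-1/2}\|a^{1/2}\nabla v\|^2 .
\]
With \eqref{eq:ell}, this shows $\|a^{1/2}\nabla e\|\lesssim\kappa^{-1/4}$.

Let $d_1$, $d_0$ and $\varrho$ be the distances to $I$, to $(H\setminus I)\cup\partial\om$, and to the corners of $I$. For $0<\gamma<1$, put $v_\gamma=\varrho^\gamma d_0/(d_0+d_1)\in\Ho$. Since $d_0+d_1\gtrsim\varrho$, we have $\|\nabla v_\gamma\|_H^2\lesssim\gamma$ and $\|\nabla v_\gamma\|_A^2\lesssim1/\gamma$. Also $\bar v_\gamma\to1$ as $\gamma\to0$. On $H$ we have $a\nabla e=-q$. Hence, for small $\gamma$,
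\[
|J|/2\le|\ell(v_\gamma)|\le C\gamma^{1/2}\|q\|+C\kappa^{-1/4}\gamma^{-1/2}.
\]
Taking $\gamma=(4C/J)^2\kappa^{-1/2}$ gives $\|q\|\ge(J/4C)^2\kappa^{1/4}$ for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
\emph{Proof of item (1):} For $f\equiv1$, the maximum principle gives $\phi\ge0$. So $J\ge1$, and $\|q\|\to\infty$ by Lemma~\ref{lem:J}. By Lemma~\ref{lem:wstab}, $q$ stays bounded in $L_1$. Hence $q/\|q\|$ tends weakly to zero in $L_2$, and its projection onto $W$ tends to zero.

\emph{Proof of item (2):} Take $f=1_D-t\,1_I$ with $t\in\mathbb R$. Then $u_\infty$ is supported in the arm containing $D$, and $J=F(s)-t$ with $F(s)=\int_{\partial I}\phi$. Take $\w_0=0$ and put $\Phi(\kappa,s,t)=\inf_{\hat\w}\cL(0,\hat\w)$. By the Tarski--Seidenberg theorem \cite[\S2.2]{BCR}, a set defined from semialgebraic sets by quantifiers over real variables is semialgebraic. This applies to
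\[
\Gamma=\Big\{(s,t)\in[1,2]\times\mathbb R:\ \liminf_{\kappa\to\infty}\kappa^{-1/2}\Phi(\kappa,s,t)=0\Big\}.
\]
Suppose that $\liminf C(\kappa)/\sqrt\kappa=0$. Since $\|u\|$ is bounded independently of $\kappa$, Lemma~\ref{lem:J} shows that $\Gamma$ is exactly the graph of $F$. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. So $p(s,F(s))=0$ on $[1,2]$ for some polynomial $p$ of positive degree in its second variable.

We now compute $F$. Use $x=x_1-2\in(0,k-2)$ in \eqref{eq:series}. Let $V_\lambda$ solve the homogeneous equation with $V_\lambda(0)=1$ and $V_\lambda(k-2)=0$. Continuity of $aV_\lambda'$ at $x=1$ gives
\[
V_\lambda(1)=\frac{s}{(s+c_\lambda)\cosh\lambda},\qquad c_\lambda=\frac{\tanh\lambda}{\tanh((k-3)\lambda)} .
\]
Green's formula gives $sU_\lambda'(0)=\int_0^1V_\lambda=(1+V_\lambda(1))\lambda^{-1}\tanh(\lambda/2)$. Therefore
\[
F(s)=\sum_{\lambda=\pi,3\pi,\dots}\frac{8\tanh(\lambda/2)}{\lambda^3}\Big(1+\frac{s}{(s+c_\lambda)\cosh\lambda}\Big).
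\]
For $k\ge5$ we have $0<c_\lambda<1$ and $c_\lambda\to1$. So $F$ extends meromorphically to $\mathbb C\setminus\{-1\}$. All its residues are negative, so it has a pole at each of the infinitely many points $-c_\lambda$. The identity $p(s,F(s))=0$ persists under analytic continuation. It allows poles only at the finitely many zeros of the leading coefficient of $p$ in its second variable. This contradiction proves item (2).
\end{proof}

\end{document}
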